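# The Label Complexity of Hierarchical Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many label queries are needed to compete with the best $m$-node pruning of a cluster tree. For large, nearly pure prunings and excess error $\eta\to0$, the answer is $(1/e+o(1))\,m/(\eta\log_2(1/\eta))$.

## 1. Introduction

In the model of Dasgupta and Hsu (2008), a learner receives a hierarchical clustering of $n$ points, pays to see a few of their labels, and must then label all of them. It is compared with the prunings of the tree. A pruning $Q$ has error $\epsilon(Q)$ when each of its clusters takes its most frequent label. The main theorem of that paper says that if $|Q|=m$ and $\epsilon(Q)\le\eta$, then error $(\beta+1)\epsilon(Q)+\eta$ is reached, with probability $1-\delta$, after

$$O\left(\frac{\beta+1}{\beta-1}\cdot\frac m\eta\log\frac{2^{d_Q}kBm}{\eta\delta}\right)$$

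queries. Here $\beta>1$ is a parameter, $d_Q$ is the depth of $Q$, $k$ is the number of classes and $B$ is a batch size.

**What is known.** For two classes, later general results improve on this bound. Write $\nu=\epsilon(Q)$ and take $\delta$ constant. Labeled prunings with at most $m$ nodes have VC dimension $O(m)$, so the optimal passive learner of Mathiasen et al. (2026) reaches error $\nu+\eta$ with $O(m\nu/\eta^2+m/\eta)$ labels. The strongest active result we know is that of Hanneke (2025), which follows Hanneke and Yang (2015). It gives $O(m\nu^2/\eta^2)+\widetilde O(m\min\{\mathfrak s,1/\eta\})$, where the star number $\mathfrak s$ can be exponential in $m$ for prunings. When $\nu\le\eta$ and $m\ge\log_2(1/\eta)$, neither bound goes below $m/\eta$ in the worst case.

Work specific to trees has pursued other questions: guarantees under distributional assumptions (Urner et al., 2013; Kpotufe et al., 2015), query sets fixed before any label is seen (Cesa-Bianchi et al., 2010), and pairwise similarity queries (Vitale et al., 2019).

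**Our results.** We give a polynomial-time learner that uses four rounds of queries and is told neither $m$ nor $\nu$. On every tree and every labeling, it reaches error $\nu+\eta$ once its budget is of order

$$\frac{(m+\log(1/\delta))\,\nu^2}{\eta^2}+\frac{m}{\eta\log(1/\eta)}+\frac{\log(1/\delta)}{\eta}\tag{1}$$

for $\eta,\delta\le1/2$ (Theorem 1). The coefficient of $\epsilon(Q)$ is now one, the assumption $\epsilon(Q)\le\eta$ is gone, and neither the depth nor the number of classes appears. The factor $\log(1/\eta)$ has moved to the denominator, which no learner that fixes its queries in advance can achieve.

We also prove matching lower bounds. At constant confidence, the minimax label complexity is

$$\Theta\left(\frac{m\nu^2}{\eta^2}+\min\Big\{2^m,\ \frac{m}{\eta\log(1/\eta)}\Big\}\right)$$

(Theorem 2). In the regime $\nu\le\eta$ of the original theorem, with $m\gg\log(1/\eta)$, we find the exact leading constant (Theorem 3). Optimality here refers to the worst case over trees. The non-asymptotic constants are large, and we have not tried to reduce them.

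**Borrowed ideas.** The plan of isolating a region of mass $O(\nu)$ and sampling it densely is due to Hanneke (2025). We find that region with an empirical form of the stopping rule of Calderón and Zygmund (1952). We label it using a square-root size penalty, as in Scott and Nowak (2002). Lemma 4 uses the level-shifting argument of Baker (1994).

Spending extra queries so that each counterexample is worth a logarithmic factor more is a known device in exact learning (Bshouty et al., 1993; Hegedüs, 1995). For noiseless labels and fixed $k$, it offers another route to a saving of this order. Our contribution is to obtain the saving efficiently, under arbitrary noise, and with the optimal constant when the noise is small.

## 2. Active Learning and Hidden Clusters

An informal example shows where the logarithm comes from. Take a deep, complete binary tree in which nearly every point has label 0, and a learner with $t\gg m$ queries. A cluster of 1's of mass $1/t$ has a constant chance of escaping notice. If an adversary could plant $m$ such clusters, the error would be about $m/t$.

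However, the adversary must describe its clusters by a pruning of size $m$, and it pays for every node on the paths that lead to them. If the clusters are scattered, each needs about $\log(t/m)$ nodes of its own. There is then room for only $m/\log(t/m)$ of them.

The adversary can afford more clusters by placing them close together, so that they share their paths. This defeats a learner whose queries are fixed in advance. An adaptive learner will run into one cluster of the group, and can then find the others by searching nearby. What it misses is about $1/t$ per group, and there are only about $m/\log(t/m)$ groups.

Two difficulties remain. The tree may be very unbalanced, and a surprising label may be noise that leads to no cluster at all. The next section deals with both.

## 3. A Scheme for Searching Near Mistakes

The learner first fits a rough baseline. It then scans the data for mistakes of the baseline and takes a closer look around those it finds. Finally, it relearns the labels wherever mistakes appear to be dense.

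### 3.1. Preliminary Definitions

**Prunings and their errors.** Let $X$ be a set of $n$ points with fixed, unknown labels $y:X\to\{0,\dots,k-1\}$, where $k\ge2$. The points are the leaves of a rooted tree $T$ in which every internal node has two children. We identify a node with the set of points below it. The weight of $A\subseteq X$ is $w(A)=|A|/n$.

A *pruning* is a set of nodes that partitions $X$. A pruning of size $j$ has exactly $j-1$ strict ancestors. By the Catalan bound, there are at most $4^j$ prunings of size $j$. A *labeled pruning* $h$ assigns a label to each node of a pruning, and hence to each point. Its size is written $|h|$. For any labeling $h$ of $X$, put

$$\epsilon(h;A)=w(\{x\in A:h(x)\ne y(x)\}),\qquad \epsilon(h)=\epsilon(h;X).$$

Then $\epsilon(Q)$ is the least error of a labeling of the pruning $Q$.

**Samples.** To *draw* from a set is to query independent uniform points of it, with replacement. We write $\hat\epsilon(h)$ for the fraction of the current round's draws that $h$ gets wrong. If $Z$ is binomial with mean $\mu$, then $\mathbb Ee^{Z}\le e^{2\mu}$ and $\mathbb Ee^{-Z}\le e^{-\mu/2}$. Hence, for $x\ge0$,

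$$\Pr(Z>2\mu+x)\le e^{-x},\qquad \Pr(Z<\mu/2-x)\le e^{-x}.\tag{2}$$

**Which nodes need to be relabeled?** Fix a baseline labeling $g$. A *mistake* is a point at which $g\ne y$. A node $v$ is *bad* if $\epsilon(g;v)>w(v)/2$.

Badness cannot be observed, so we use an empirical substitute. Suppose a round draws $q$ points from a set $U$, so that its density is $\lambda=q/w(U)$. A node $v\subseteq U$ is *hot* in that round if at least $\lambda w(v)/8$ of the draws are mistakes lying in $v$.

**Neighborhoods.** Given positive integers $\rho$ and $t<n$, call a node *light* if its weight is at most $16\rho/t$. The *atoms* are the maximal light nodes. All leaves are light, so the atoms form a pruning. Two atoms are *near* if some node contains both and lies at most $\rho$ levels above each. In particular, every atom is near itself.

*Table 1. Quantities used by the learner.*

| Symbol | Meaning |
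|---|---|
| $t$ | number of draws in the scan |
| $s$ | number of draws in each other round |
| $\ell$ | $\ln(8/\delta)$ |
| $g$ | baseline labeled pruning |
| $r$ | estimated scale of the baseline's error |
| $\rho$ | search radius |
| $R$ | region searched closely |
| $H$ | region that is relearned |

### 3.2. The Algorithm

**Algorithm 1: Scan and search**

*Input:* the tree $T$, integers $1\le s\le t$, and $\delta\in(0,1)$. Let $K=2\cdot10^5$. If $n\le t$, query every point and stop.

1. **Baseline.** Draw $s$ points from $X$. Compute
$$r=\min_h\Big\{K\hat\epsilon(h)+K^2\,\frac{|h|+\ell}{s}\Big\}$$
over labeled prunings $h$. Let $g$ be a labeled pruning of least size with $\hat\epsilon(g)\le r$. Let $\rho$ be the largest positive integer with $\rho^42^\rho r\le1$, or $\rho=1$ if there is none.

2. **Scan.** Draw $t$ points from $X$, and let $H_1$ be the union of the hot nodes. Let $R$ be the union of all atoms that contain a node of $g$ or are near an atom in which this round found a mistake.

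3. **Search.** Draw $s$ points from $R$, and let $H_2$ be the union of the hot nodes.

4. **Repair.** Draw $s$ points from $H=H_1\cup H_2$. Let $\hat h$ minimize $\hat\epsilon(h)+3\sqrt{(|h|+\ell)/s}$ over labeled prunings. Output the labeling $\hat y$ that equals $\hat h$ on $H$ and $g$ elsewhere.

A round whose region is empty is skipped. At most $t+3s$ queries are made. One bottom-up dynamic program finds the least empirical error for every node and every pruning size, so the running time is polynomial in $n$ and $t$.

### 3.3. The Upper Bound

**Theorem 1.** *There is an absolute constant $C$ with the following property. Run Algorithm 1 with $s=t$ on any tree and any labeling. It makes at most $4t$ queries, and with probability at least $1-\delta$, every pruning $Q$ satisfies*

$$\epsilon(\hat y)\le\epsilon(Q)+C\left(\epsilon(Q)\sqrt{\frac{|Q|+\ell}{t}}+\frac{|Q|}{t\ln(e+t/|Q|)}+\frac\ell t\right).$$

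*In particular, for $\eta,\delta\le1/2$, a budget of order (1) gives $\epsilon(\hat y)\le\epsilon(Q)+\eta$, where $m=|Q|$ and $\nu=\epsilon(Q)$.*

The budget need not be known in advance. Running the algorithm for $t=1,2,4,\dots$ and reporting the last completed run gives the same guarantee at any given time, with a larger $C$.

We begin with two deviation bounds that do not depend on $k$.

**Lemma 1.** *Each of the following holds with probability at least $1-e^{-\ell}$, simultaneously for all labeled prunings $h$.*

*(a) For $s$ draws from $X$, $\ \epsilon(h)\le4\hat\epsilon(h)+16(|h|+\ell)/s$.*

*(b) For $s$ draws from a nonempty set $U$, $\ |\hat\epsilon(h)-\epsilon(h;U)/w(U)|\le3\sqrt{(|h|+\ell)/s}$.*

*Proof.* (a) At each node $v$, split the labels into three classes: a median of the labels of the points in $v$, the labels below it, and the labels above it. Each of the last two classes covers at most half of $v$.

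Given $h$, let $E_h$ consist, in each node $v$ of $h$, of the points whose label lies outside the class of $h(v)$. Then $h$ errs on all of $E_h$. If $h(v)$ is the median, $E_h$ contains all errors of $h$ in $v$. Otherwise it contains at least half of $v$. Thus $\epsilon(h)\le2w(E_h)$.

There are at most $12^j$ sets $E_h$ with $|h|=j$. Apply the lower tail in (2) to each, with $x=\ell+4j$. Since $\sum_{j\ge1}12^je^{-4j}<1$, with probability at least $1-e^{-\ell}$ we have $w(E_h)\le2\hat\epsilon(h)+2(\ell+4|h|)/s$ for all $h$.

(b) Fix a pruning $P$ of size $j$, and let $D$ be the largest deviation over its labelings. Let $p_{v,a}$ be the probability that a draw lies in $v$ and has label $a$, and let $\hat p_{v,a}$ be the observed frequency. By the Jensen and Cauchy–Schwarz inequalities,

$$\mathbb ED\le\sum_{v\in P}\mathbb E\Big(\sum_a(\hat p_{v,a}-p_{v,a})^2\Big)^{1/2}\le\sum_{v\in P}\Big(\frac1s\sum_ap_{v,a}\Big)^{1/2}\le\sqrt{j/s}.$$

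Changing one draw changes $D$ by at most $1/s$. Hence $\Pr(D>\mathbb ED+z)\le e^{-2sz^2}$ (McDiarmid, 1989). Take $z=2\sqrt{(j+\ell)/s}$ and sum over the at most $4^j$ prunings of each size. ∎

Next we show that the repair step succeeds whenever $H$ covers the right nodes. Given labeled prunings $f$ and $g$, call the nodes of their common refinement *cells*. Each cell is a node of $f$ or a node of $g$.

**Lemma 2.** *Fix a set $H$ and labeled prunings $f,g$ of size at most $j$. Let $V$ be the union of the bad cells. With probability at least $1-e^{-\ell}$, the repair step returns $\hat y$ with*

$$\epsilon(\hat y)\le\epsilon(f)+\epsilon(g;V\setminus H)+9\,w(H)\sqrt{(j+\ell)/s}.$$

*Proof.* Let $f'$ equal $f$ on $V$ and $g$ elsewhere, so that $|f'|\le2j$. Consider a cell that is not bad and on which $f\ne g$. There $g$ is right on at least half of the points, and $f$ is wrong on all of those. It follows that $\epsilon(f')\le\epsilon(f)$.

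By Lemma 1(b) and the choice of $\hat h$,

$$\epsilon(\hat y;H)\le\epsilon(f';H)+6\,w(H)\sqrt{(2j+\ell)/s}.$$

Outside $H$ we have $\epsilon(g;X\setminus H)\le\epsilon(f';X\setminus H)+\epsilon(g;V\setminus H)$. Add the two inequalities. ∎

The hot nodes have small total weight, yet they cover most of any fixed family of bad nodes.

**Lemma 3.** *Fix $g$, and consider a round that draws from $U$ with density $\lambda$.*

*(a) With probability at least $1-e^{-\ell}$, at most $2\lambda\epsilon(g)+\ell$ draws are mistakes, and the union of the hot nodes has weight at most $16\epsilon(g)+8\ell/\lambda$.*

*(b) Let $b\ge0$. Fix at most $M$ disjoint bad nodes in $U$, each of weight at least $16b/\lambda$. With probability at least $1-e^{-\ell}$, those that are not hot have total weight at most $16(\ell+Me^{-b})/\lambda$.*

*Proof.* (a) The first claim follows from (2). The maximal hot nodes are disjoint, so their total weight is at most $8/\lambda$ times the number of mistakes drawn.

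(b) For a subfamily $I$ of total weight $w_I$, let $Z_I$ count the mistakes drawn in it. This is a binomial variable with mean at least $\lambda w_I/2$. Put $x_I=\ell+Me^{-b}+b|I|$. Then

$$\sum_Ie^{-x_I}\le e^{-\ell}e^{-Me^{-b}}(1+e^{-b})^M\le e^{-\ell}.$$

By (2), with probability at least $1-e^{-\ell}$ every $I$ has $Z_I\ge\lambda w_I/4-x_I$. Now let $I$ be the subfamily of nodes that are not hot. It has $Z_I\le\lambda w_I/8$ and $b|I|\le\lambda w_I/16$. Therefore $\lambda w_I/16\le\ell+Me^{-b}$. ∎

The next lemma makes the counting argument of Section 2 valid for every tree.

**Lemma 4.** *Each atom is near at most $(\rho+1)2^\rho$ atoms. For any pruning $P$ of size $j$, the atoms that contain a node of $P$ can be divided into at most $j/\rho+1$ groups, such that any two atoms in a group are near.*

*Proof.* An atom has at most $\rho+1$ ancestors within $\rho$ levels, counting itself. Atoms are disjoint, so each such ancestor has at most $2^\rho$ atoms within $\rho$ levels below it. This proves the first claim.

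Sort the $j-1$ strict ancestors of $P$ by their depth modulo $\rho$. Some residue class has at most $j/\rho$ members. Call these nodes, together with the root, *anchors*. If an atom contains a node of $P$, all of its strict ancestors are strict ancestors of $P$. So it lies at most $\rho$ levels below some anchor. Assign it to one such anchor, and group the atoms by anchor. ∎

The last ingredient bounds the mass that a sample misses. The corresponding bound $J/(et)$ on the expectation is standard; see Berend and Kontorovich (2012).

**Lemma 5.** *Fix $J$ disjoint subsets of $X$ and $\theta\in(0,1)$, and draw $t$ points from $X$. With probability at least $1-e^{-\ell}$, the subsets that receive no draw have total weight at most*

$$\frac{J}{e(1-\theta)t}+\frac{\ell}{\theta t}.$$

*Proof.* Let the $i$th set have weight $x_i/t$, and let $\xi_i$ indicate that it receives no draw. For every index set $I$, we have $\mathbb E\prod_{i\in I}\xi_i\le\prod_{i\in I}e^{-x_i}$. Expanding the product gives

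$$\mathbb Ee^{\theta\sum_ix_i\xi_i}=\mathbb E\prod_i\big(1+(e^{\theta x_i}-1)\xi_i\big)\le\prod_i\big(1+(e^{\theta x_i}-1)e^{-x_i}\big).$$

For $x\ge0$, we have $(e^{\theta x}-1)e^{-x}\le\theta xe^{-(1-\theta)x}\le\theta/(e(1-\theta))$. So the expectation is at most $\exp(J\theta/(e(1-\theta)))$. Apply Markov's inequality. ∎

We now analyze the four rounds together. We keep $s$ and $t$ separate because Theorem 3 will need this.

**Lemma 6.** *Fix $\theta\in(0,1/2]$ and a pruning $Q$ with $m=|Q|$ and $\nu=\epsilon(Q)$. Let $C_0=12000$ and suppose $n>t$. With probability at least $1-\delta$, Algorithm 1 has $r\le2K^2(\nu+(m+\ell)/s)$ and*

$$\epsilon(\hat y)\le\nu+\frac{m}{e(1-\theta)\rho t}+C_0\left(\frac{m}{\rho^2s}+\frac{\ell}{\theta s}+r\sqrt{\frac{m+\ell}{s}}\right).\tag{3}$$

*Proof.* **The baseline.** Let $h^*$ be the best labeling of $Q$. With probability at least $1-2e^{-\ell}$, the first round satisfies Lemma 1(a) and also $\hat\epsilon(h^*)\le2\nu+\ell/s$. Condition on such a first round; in this proof $\hat\epsilon$ always refers to it. The bound on $r$ follows by taking $h=h^*$ in its definition.

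Let $h^\circ$ attain the minimum that defines $r$. Since $\hat\epsilon(h^\circ)\le r$, we have $|g|\le|h^\circ|$. Together with Lemma 1(a), this gives

$$\frac{|g|+\ell}{s}\le\frac{|h^\circ|+\ell}{s}\le\frac r{K^2},\qquad\epsilon(h^\circ)\le\frac{4r}K,\qquad\epsilon(g)\le5r.\tag{4}$$

**Comparators at least as large as the baseline.** Let $f$ be a labeled pruning of size $j\ge|g|$. It may depend on the first round, and so may $\theta$. We claim that with conditional probability at least $1-6e^{-\ell}$,

$$\epsilon(\hat y)\le\epsilon(f)+\frac{j}{e(1-\theta)\rho t}+C_0\left(\frac{j}{\rho^2s}+\frac{\ell}{\theta s}+r\sqrt{\frac{j+\ell}{s}}\right).\tag{5}$$

We use Lemma 3(a) twice, Lemma 3(b) twice, and Lemmas 5 and 2 once each. Every application is conditional on the preceding rounds.

Both the scan and the search have density at least $s$. By Lemma 3(a) and (4), $w(H)\le176r$, and the scan finds at most $11rt$ mistakes. Since $|g|\le rt$, Lemma 4 shows that $R$ consists of at most $23rt\rho2^\rho$ atoms. So $w(R)\le368\,r\rho^22^\rho$, and the choice of $\rho$ gives

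$$w(R)\le368/\rho^2.$$

This last bound is trivial when $\rho=1$ is chosen by default.

There are at most $2j$ bad cells of $f$ and $g$. We bound their contribution to $\epsilon(g;V\setminus H)$ in three parts.

*(i) Cells that are not light.* Apply Lemma 3(b) to the scan, with $b=\rho$. The contribution is at most

$$\frac{16(\ell+2je^{-\rho})}{t}\le\frac{16\ell}s+\frac{32j}{\rho^2s}.$$

*(ii) Light cells inside $R$.* Apply Lemma 3(b) to the search, with $b=0$. The contribution is at most

$$\frac{16(\ell+2j)\,w(R)}s\le\frac{16\ell}s+\frac{11776\,j}{\rho^2s}.$$

*(iii) The other light cells.* Such a cell lies in an atom disjoint from $R$. That atom contains no node of $g$, so the cell is a node of $f$. Form the groups of Lemma 4 for the pruning of $f$, and let $A_i$ be the set of all mistakes in the atoms of group $i$. These sets are disjoint and are determined before the scan.

If the scan draws a point of $A_i$, the whole of group $i$ is placed in $R$. Hence all mistakes in the cells under consideration lie in sets $A_i$ that receive no draw. By Lemma 5, the contribution is at most

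$$\frac{j/\rho+1}{e(1-\theta)t}+\frac{\ell}{\theta t}\le\frac{j}{e(1-\theta)\rho t}+\frac{2\ell}{\theta s}.$$

Substituting (i)–(iii) and $w(H)\le176r$ into Lemma 2 proves (5).

**Choosing the comparator.** If $m\ge|g|$, take $f=h^*$. Then (5) is (3).

If $m<|g|$, the minimality of $g$ forces $\hat\epsilon(h^*)>r$. This implies $r<1$. It also implies $2\nu+\ell/s>r$, so that $\nu>r/4$ by (4). Apply (5) with $f=h^\circ$ and with $1/2$ in place of $\theta$. By (4) and $r<1$,

$$\epsilon(\hat y)\le\frac{4r}K+\frac r{K^2}+C_0\Big(\frac{2r}{K^2}+\frac rK\Big)\le\frac{(5+3C_0)\,r}{K}\le\frac r4<\nu.$$

So (3) holds in this case too. The total failure probability is at most $8e^{-\ell}=\delta$. ∎

**Proof of Theorem 1.** We may assume $n>t$. The right-hand side of the claimed inequality is not random, so it suffices to treat the $Q$ that minimizes it. Put $u=m/t$ and $z=\ell/t$. We may assume $u,z\le1$, since otherwise the bound exceeds 1 for $C\ge2$. Write $\lesssim$ for inequality up to an absolute constant. Lemma 6 with $\theta=1/2$ gives

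$$\epsilon(\hat y)-\nu\lesssim u/\rho+z+r\sqrt{u+z},\qquad r\lesssim\nu+u+z.$$

Hence $r\sqrt{u+z}\lesssim\nu\sqrt{u+z}+u^{3/2}+z$, and $u^{3/2}\lesssim u/\ln(e+1/u)$.

It remains to bound $u/\rho$. If $r\ge\sqrt u$, then $u/\rho\le r\sqrt{u+z}$, which we have just bounded. If $r<\sqrt u$, the choice of $\rho$ gives

$$64^\rho\ge(\rho+1)^42^{\rho+1}>1/r>u^{-1/2}.$$

Since also $\rho\ge1$, we get $\rho\gtrsim\ln(e+1/u)$. This proves the inequality.

For the budget (1), let $A\ge1$ and $u\le\eta\ln(1/\eta)/A$. Then $1/u\ge\eta^{-1/2}$, so $u/\ln(e+1/u)\le2\eta/A$. The other two terms are inverted directly. ∎

## 4. Optimality

Could another learner do with fewer labels? Let $\epsilon_m=\min_{|Q|\le m}\epsilon(Q)$. Define $\Lambda(m,\nu,\eta,\delta)$ to be the least query budget with which some randomized learner guarantees $\epsilon(\hat y)\le\epsilon_m+\eta$, with probability at least $1-\delta$, on every tree and labeling that have $\epsilon_m\le\nu$. The learner may know all four parameters and may output any labeling. The results below hold for every $k\ge2$, with constants independent of $k$.

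**Theorem 2.** *Let $m\ge2$, $0\le\nu\le1/2$ and $0<\eta\le1/16$.*

*(a) We have*
$$\Lambda(m,\nu,\eta,1/8)=\Theta\left(\frac{m\nu^2}{\eta^2}+\min\Big\{2^m,\frac{m}{\eta\log_2(1/\eta)}\Big\}\right).$$

*(b) If $m\ge2\log_2(1/\eta)$ and $e^{-m}\le\delta\le1/8$, then $\Lambda(m,\nu,\eta,\delta)$ is of order (1). In this range, a learner that fixes its queries in advance needs $\Omega(m/\eta)$ of them, even when $\nu=0$.*

**Theorem 3.** *Let $\eta\to0$ with $\nu=O(\eta)$, $\delta\le1/2$ and $\log(1/\delta)=o(m/\log(1/\eta))$. Then*

$$\Lambda(m,\nu,\eta,\delta)=\Big(\frac1e+o(1)\Big)\frac{m}{\eta\log_2(1/\eta)}.$$

The proofs need one more upper bound and three lower bounds.

### 4.1. Small Prunings

When $m$ is small, the learner can afford to visit every node that a pruning of size $m$ could use.

**Lemma 7.** $\Lambda(m,\nu,\eta,1/8)=O(2^m+m\nu^2/\eta^2)$.

*Proof.* Let $h^*$ attain $\epsilon_m$. Let $P$ be the pruning formed by the nodes at depth $m-1$ and the leaves above that depth. Then $h^*$ is constant on each node of $P$. Draw one point from each node of $P$ and give its label to the whole node. The resulting labeling $f_0$ has $\mathbb E\,w(\{f_0\ne h^*\})=\epsilon(h^*)\le\nu$. Let $g$ be a labeled pruning of size at most $m$ that is closest to $f_0$. By the triangle inequality, $\mathbb E\epsilon(g)\le3\nu$.

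For $i=1,\dots,m$, draw $40i$ points from each node at depth $m-i$. Mark the node if at least $5i$ of them are mistakes. This takes at most $80\cdot2^m$ queries. Let $H$ be the union of the marked nodes.

A pruning of size at most $m$ has at most $2i$ nodes at depth $d=m-i$. Indeed, if it reaches depth $d\ge1$, at least $d-1$ of its strict ancestors lie above depth $d-1$, which leaves at most $i$ at depth $d-1$. By (2), a bad node at depth $m-i$ is left unmarked with probability at most $e^{-5i}$. So $H$ contains every bad cell of $h^*$ and $g$, except with probability at most $\sum_i4ie^{-5i}<1/24$.

Write $p_v=\epsilon(g;v)/w(v)$. The nodes with $p_v>1/512$ have a union of weight at most $512\epsilon(g)$, because the maximal ones are disjoint. Any other node at depth $m-i$ is marked with probability at most

$$2^{40i}p_v^{5i}=(256p_v)^{5i}\le256\,p_v2^{-i}.$$

At each depth, $\sum_vw(v)p_v\le\epsilon(g)$. Thus $\mathbb Ew(H)\le768\,\mathbb E\epsilon(g)$. By Markov's inequality, $w(H)=O(\nu)$ except with probability $1/24$.

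Finally, run the repair step with $\ell=\ln24$ and a sufficiently large $s=O(m+m\nu^2/\eta^2)$. Lemma 2 with $f=h^*$ completes the proof. ∎

### 4.2. Hard Instances

Each construction uses random labels in $\{0,1\}$, and the proofs condition on the learner's internal randomness where convenient. In the first two, the tree has $N$ *blocks* of $M$ points each. The blocks hang from the leaves of a binary tree of height $\lceil\log_2N\rceil$, and each carries an arbitrary binary tree inside it.

**One hidden block.** The first construction puts all the 1's close together.

**Lemma 8.** *Let $N=2^d\le1/(8\eta)$, $d+M\le m$ and $\delta\le1/8$. Then*
$$\Lambda(m,0,\eta,\delta)\ge\frac N6\min\{M,\log_2(1/\delta)\}.$$
*If $N=1$, or if the queries are fixed in advance, at least $NM/4$ queries are needed.*

*Proof.* Choose one block uniformly and give its points independent fair labels. Label all other points 0. Some pruning of size $d+M$ has no error.

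Suppose the budget is $t\le NM/4$, and consider the run in which every answer is 0. At least half of the blocks receive at most $2t/N\le M/2$ queries in this run. With probability at least $\frac12 2^{-2t/N}$, the chosen block is one of them and its queried points all have label 0.

Given this event, the block has at least $M/2$ fair labels that are independent of the output. With probability at least $1/2$, the learner gets at least half of them wrong, for an error of at least $1/(4N)>\eta$. Thus $\delta\ge\frac14 2^{-2t/N}$, which gives $t\ge\frac N6\log_2(1/\delta)$.

If $N=1$, or if the queries are fixed in advance, the bound on the number of queries in the block holds whatever the answers are. The failure probability is then at least $1/4>\delta$. ∎

**Scattered blocks.** The second construction spreads the 1's out, and it produces the constant $1/e$.

**Lemma 9.** *For every integer $b\ge2$ there are $\eta_b>0$ and $A_b\ge1$ such that, whenever $\eta\le\eta_b$, $m\ge A_b\log_2(1/\eta)$ and $\delta\le1/2$,*

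$$\Lambda(m,0,\eta,\delta)\ge\Big(1-\frac1b\Big)^{b+6}\frac{m}{\eta\log_2(1/\eta)}.$$

*Proof.* Set

$$\alpha=1-\frac1b,\quad M=b^2,\quad p=\frac{\eta b}{\alpha^{b+3}},\quad G=\log_2\frac1p+M+3,\quad N=\Big\lfloor\frac{\alpha m}{pG}\Big\rfloor.$$

As $\eta\to0$, we have $G/\log_2(1/\eta)\to1$. By the choice of $\eta_b$ and $A_b$, we may therefore assume that $2pM\le1$, that $pN$ exceeds any required function of $b$, and that

$$(b-1)N\ge\alpha^{b+6}\frac m{\eta\log_2(1/\eta)}.$$

Make each block *active* independently with probability $p$. In an active block, label each point 1 independently with probability $1/b$. All other labels are 0.

Put $a=pN/\alpha$, so that $1\le a\le N$. By Chebyshev's inequality, at most $a$ blocks are active with probability at least $7/8$. In that case, expand the paths to the active blocks and all nodes inside those blocks. This gives an error-free pruning of size at most

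$$1+\sum_{0\le d<\log_2N}\min\{2^d,a\}+a(M-1)\le a\Big(\log_2\frac Na+M+3\Big)\le aG\le m.$$

Consider a learner with at most $(b-1)N$ queries, and condition on its transcript. The blocks remain independent. Suppose $q$ distinct points of a block were queried and all had label 0. The block is then active with conditional probability at least $p\alpha^q$. So each of its other points has label 1 with probability between $p\alpha^q/b$ and $1/2$. Whatever the output, the expected number of errors in the block is at least

$$\varphi(q)=\frac pb(M-q)\alpha^q.$$

This function is convex and decreasing on $[0,M]$. To a block in which a 1 was seen, assign $q=M$, so that $\varphi(q)=0$.

Suppose the transcript shows a 1 in at most $a\le2pN$ blocks. The average of $q$ over the blocks is then at most $b-1+2pM\le b$. By Jensen's inequality, the number of errors has conditional mean

$$\mu\ge N\varphi(b)=Npb\,\alpha^{b+1}.$$

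The number of errors is a sum of independent variables in $[0,M]$, so its conditional variance is at most $M\mu$. It therefore falls below $\alpha\mu$ with conditional probability at most $b^2M/\mu\le1/8$. Otherwise the error is at least $\alpha\mu/(NM)\ge\eta/\alpha>\eta$.

Altogether, with probability at least $3/4$ we have both $\epsilon_m=0$ and $\epsilon(\hat y)>\eta$. Hence some labeling with $\epsilon_m=0$ defeats the learner with probability greater than $\delta$. ∎

**Noisy clusters.** The third construction is that of Kääriäinen (2006) and Beygelzimer et al. (2009). We include the argument because our labels are fixed and our data set is finite.

**Lemma 10.** *If $m\ge2$ and $32\eta\le\nu\le1/2$, then $\Lambda(m,\nu,\eta,1/8)\ge(m-1)\nu^2/(4096\eta^2)$.*

*Proof.* Choose a rational $a\in[\nu,2\nu)$ and put $\gamma=8\eta/a\le1/4$. Take a tree with a pruning made of one node of weight $1-a$, labeled 0 throughout, and $m-1$ nodes of weight $a/(m-1)$. Give the $i$th of these a uniform random bit $\sigma_i$. Each of its points independently has label $\sigma_i$ with probability $1/2+\gamma$, and label $1-\sigma_i$ otherwise. We always have $\epsilon_m\le a/2\le\nu$.

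Suppose a learner succeeds with budget $t$. We may assume that it outputs only 0 and 1. Let $D$ be the fraction of points in these $m-1$ nodes whose output differs from their node's bit. Given the bits and the transcript, the unqueried labels keep their independent laws. So as $n\to\infty$ with $t$ fixed, with probability $1-o(1)$,

$$\epsilon(\hat y)-\epsilon_m\ge2\gamma aD-o(1)=16\eta D-o(1).$$

Hence $\mathbb ED\le1/16+1/8+o(1)<1/4$ for large $n$.

Let $q_i$ count the distinct points queried in node $i$. The Kullback–Leibler divergence between the two label distributions is at most $16\gamma^2$. By convexity and the chain rule, the divergence between the laws of the transcript given $\sigma_i=0$ and given $\sigma_i=1$ is at most $16\gamma^2\,\mathbb E[q_i\mid\sigma_i=0]\le32\gamma^2\,\mathbb Eq_i$. By Pinsker's inequality, their total variation distance is at most $4\gamma\sqrt{\mathbb Eq_i}$.

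Any guess of $\sigma_i$ is therefore wrong with probability at least $1/2-2\gamma\sqrt{\mathbb Eq_i}$. Averaging gives $\mathbb ED\ge1/2-2\gamma\sqrt{t/(m-1)}$. Thus $t\ge(m-1)/(64\gamma^2)$, and the claim follows from $a\ge\nu$. ∎

### 4.3. The Minimax Rate and Its Constant

**Proof of Theorem 2.** Let $\Phi=\min\{2^m,m/(\eta\log_2(1/\eta))\}$. Since $2^x/x$ increases for $x\ge2$, the minimum is its first entry when $m\le\log_2(1/\eta)$ and its second entry otherwise. The upper bound in (a) follows from Lemma 7 in the first case and from Theorem 1 in the second. The upper bound in (b) is Theorem 1.

For the lower bounds, note that $\Lambda$ is nondecreasing in $\nu$ and nonincreasing in $\delta$. Lemma 8 with $N=1$ and $M=m$ gives $\Lambda\ge m/4$. Combined with Lemma 10, this gives $\Lambda=\Omega(m\nu^2/\eta^2)$ for every $\nu\le1/2$. We obtain $\Lambda=\Omega(\Phi)$ in three cases, using the constants of Lemma 9 for $b=2$.

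- If $\eta>\eta_2$, then $\Phi=O(m)$, and $\Lambda\ge m/4$ suffices.
- If $\eta\le\eta_2$ and $m\ge A_2\log_2(1/\eta)$, apply Lemma 9.
- If $m<A_2\log_2(1/\eta)$, then $\Phi\le A_2\min\{2^m,1/\eta\}$. Apply Lemma 8 with $M=1$ and $d=\min\{m-1,\lfloor\log_2(1/(8\eta))\rfloor\}$.

This proves (a). For (b), apply Lemma 8 with $d=\lfloor\log_2(1/(8\eta))\rfloor$ and $M=m-d\ge m/2$. Since $\ln(1/\delta)\le m$, it gives the remaining term $\Omega(\log(1/\delta)/\eta)$. It also gives $\Omega(m/\eta)$ for queries fixed in advance. ∎

**Proof of Theorem 3.** The hypotheses imply $m/\log(1/\eta)\to\infty$. Lemma 9 therefore applies eventually for each fixed $b$, and $(1-1/b)^{b+6}\to1/e$ as $b\to\infty$. This proves the lower bound.

For the upper bound, fix $\theta\in(0,1/2]$ and run Algorithm 1 with

$$t=\left\lceil\frac{m}{e(1-\theta)^2\,\eta\log_2(1/\eta)}\right\rceil,\qquad s=\lceil\theta t\rceil.$$

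If $n\le t$, the output is exact. Otherwise apply Lemma 6 to a pruning that attains $\epsilon_m$. We have $(m+\ell)/s=O(\eta\log(1/\eta))$, and so $r=O(\eta\log(1/\eta))$. It follows that $\rho\ge(1-o(1))\log_2(1/\eta)$.

In (3), the term $m/(e(1-\theta)\rho t)$ is thus at most $(1-\theta+o(1))\eta$. The remaining terms satisfy

$$\frac m{\rho^2s}=O\Big(\frac{\eta}{\log(1/\eta)}\Big),\qquad\frac{\ell}{\theta s}=o(\eta),\qquad r\sqrt{\frac{m+\ell}s}=O\big((\eta\log(1/\eta))^{3/2}\big).$$

The excess error is therefore eventually at most $\eta$. The number of queries is at most $t+3s=(1+3\theta+o(1))t$. Letting $\theta\to0$ completes the proof. ∎

## References

Baker, B. (1994). Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, *41*.

Berend, D., & Kontorovich, A. (2012). The missing mass problem. *Statistics & Probability Letters*, *82*.

Beygelzimer, A., Dasgupta, S., & Langford, J. (2009). Importance weighted active learning. *ICML*.

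Bshouty, N., Goldman, S., Hancock, T., & Matar, S. (1993). Asking questions to minimize errors. *COLT*.

Calderón, A., & Zygmund, A. (1952). On the existence of certain singular integrals. *Acta Mathematica*, *88*.

Cesa-Bianchi, N., Gentile, C., Vitale, F., & Zappella, G. (2010). Active learning on trees and graphs. *COLT*.

Dasgupta, S., & Hsu, D. (2008). Hierarchical sampling for active learning. *ICML*.

Hanneke, S. (2025). Agnostic active learning is always better than passive learning. *NeurIPS*.

Hanneke, S., & Yang, L. (2015). Minimax analysis of active learning. *JMLR*, *16*.

Hegedüs, T. (1995). Generalized teaching dimensions and the query complexity of learning. *COLT*.

Kääriäinen, M. (2006). Active learning in the non-realizable case. *ALT*.

Kpotufe, S., Urner, R., & Ben-David, S. (2015). Hierarchical label queries with data-dependent partitions. *COLT*.

Mathiasen, M. E., Qian, J., & Zhivotovskiy, N. (2026). An optimal agnostic PAC algorithm. arXiv:2608.06363.

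McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.

Scott, C., & Nowak, R. (2002). Dyadic classification trees via structural risk minimization. *NIPS*.

Urner, R., Wulff, S., & Ben-David, S. (2013). PLAL: Cluster-based active learning. *COLT*.

Vitale, F., Rajagopalan, A., & Gentile, C. (2019). Flattening a hierarchical clustering through active learning. *NeurIPS*.
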